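# A Short Proof that Hidden Markov Models Can Be Learned from Non-sequence Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Some dynamical systems can be observed only through snapshots that carry no time order. Huang and Schneider gave a tensor decomposition algorithm that learns a hidden Markov model from such data, together with a sample complexity bound. Their proof imports the perturbation theories of the tensor power method, of whitening, and of the pseudoinverse.

We give a short analysis of the same algorithm that imports none of them. It rests on one fact: up to a second-order error, the power method returns a single contraction of its input at the true component. We obtain the same accuracy guarantees, and we recover the original sample bound with a model-dependent constant. That dependence is unavoidable, since with an absolute constant the printed bound fails for every estimator. We also state two noise conditions that the original proof uses implicitly.

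## 1 Introduction

When a measurement destroys the system being measured, or the system evolves too slowly to be followed, its dynamics must be inferred from unordered observations of many copies. Huang and Schneider [5] showed that a hidden Markov model (HMM) can be recovered in this way, provided the observations come in sets with different random initial distributions. Their algorithm combines the moments of spherical mixtures [4] and of Latent Dirichlet Allocation [1] with the robust tensor power method [2]. Their main result, [5, Theorem 4], bounds the number of sets required.

The only proof of that result known to us is the original one. It invokes Theorem 5.1 of [2], eight whitening inequalities from [1], and a perturbation theorem for pseudoinverses, and then controls the resulting error terms by separate tail bounds. Later work [3, 6, 8] refines the decomposition step, but does not treat this learning problem.

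Our proof is organized around the expansion

$$\hat\lambda_j\hat v_j=\widehat{\mathcal T}(I,v_j,v_j)+\text{second-order terms},$$

where $\widehat{\mathcal T}$ is the whitened empirical tensor, $v_j$ is a true component, and $(\hat\lambda_j,\hat v_j)$ is the output of the power method. We derive it from one scalar recursion. Undoing the whitening then cancels the whitening in the first slot of $\widehat{\mathcal T}$, so the error can be read off directly. One application of Markov's inequality controls all the moments, and one identity gives the transition matrix. The only perturbation result we use is Weyl's inequality: a perturbation moves each ordered singular value of a matrix (or eigenvalue, in the symmetric case) by at most its spectral norm.

The printed theorem needs two corrections. First, the noise must have vanishing third moments and a finite sixth moment, both of which the proof in [5] uses. Second, the unspecified constant in the sample bound must depend on the model, unless the terms that do not involve the accuracy are enlarged. We prove both repaired forms (Theorem 4 and Corollary 1) and show that a repair is necessary (Proposition 1).

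Several ideas come from earlier work. The model, algorithm and moment identities are those of [5]. Tracking ratios of coordinates is standard [2, 7], and our treatment of the best restart and of deflation follows the outline of [2, 6]. Comparing an approximate whitening with an exact one is from [1]. The closest result to our expansion is due to Auddy and Yuan [3, Section 4], who give first-order expansions for power iteration from a warm start. Our contributions are a brief derivation from random starts and its use to shorten the rest of the analysis.

Section 2 states the guarantees for tensor decomposition, and Section 3 gives the model and the main theorem. Section 4 compares that theorem with the original, and Section 5 concludes. Appendices A–C contain the complete proof. Appendix D serves only the comparison.

## 2 Tensor Decomposition

We regard a third-order tensor $A$ as a trilinear form, with norm $\|A\|:=\sup|A(x,y,z)|$ over unit vectors. The tensor $A(W,W,W)$ is the form $(x,y,z)\mapsto A(Wx,Wy,Wz)$, and $A(I,y,z)$ is the vector representing $x\mapsto A(x,y,z)$. For a vector $y$ and a matrix $M$, we write $y\otimes_dM$ for their outer product with $y$ in slot $d\in\{1,2,3\}$. The $i$-th column of $M$ is $M_i$, and its $i$-th largest singular value is $\sigma_i(M)$. If the $v_i$ are orthonormal, Cauchy–Schwarz gives

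$$\Big\|\sum_i y_i\otimes_d v_iv_i^\top\Big\|\le\max_i\|y_i\|.\tag{1}$$

Throughout, $k\ge2$. The symbol $O(x)$ denotes an object whose norm is at most an absolute constant times $x$. A hypothesis $x\ll y$ means that $x/y$ is at most a sufficiently small absolute constant. The constants in $O(\cdot)$ do not depend on those in $\ll$.

The following procedure from [2] takes symmetric estimates $\widehat M_2,\widehat M_3$ and iteration counts $\mathsf L,\mathsf N$.

**Procedure Decompose**

1. *Whiten.* Let the diagonal matrix $D$ hold the top $k$ eigenvalues of $\widehat M_2$, and let $Q$ hold their orthonormal eigenvectors. Set $\widehat W:=QD^{-1/2}$ and $\mathcal S:=\widehat{\mathcal T}:=\widehat M_3(\widehat W,\widehat W,\widehat W)$.
2. *Run the power method.* In each round $j=1,\dots,k$:
   - From each of $\mathsf L$ independent uniform unit vectors, make $\mathsf N$ updates $\theta\mapsto\mathcal S(I,\theta,\theta)/\|\mathcal S(I,\theta,\theta)\|$.
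   - Select the result with the largest $\mathcal S(\theta,\theta,\theta)$, and update it $\mathsf N$ more times to get $\hat v_j$.
   - Set $\hat\lambda_j:=\mathcal S(\hat v_j,\hat v_j,\hat v_j)$, and subtract $\hat\lambda_j\hat v_j^{\otimes3}$ from $\mathcal S$.
3. *Unwhiten.* Return $\hat\lambda_j$ and $\hat\mu_j:=QD^{1/2}\hat\lambda_j\hat v_j$ for each $j$.

**Theorem 1.** *Let $v_1,\dots,v_k$ be an orthonormal basis of $\mathbb R^k$, and let $\lambda_1>\dots>\lambda_k\ge1$ have consecutive gaps at least $\delta$. Suppose that $\|\widehat{\mathcal T}-\sum_i\lambda_iv_i^{\otimes3}\|\le\xi\ll\min(\delta,k^{-2})$ and*

$$\mathsf N\ge\log_2\big(8k^2\ln(\lambda_1/\xi)\big).\tag{2}$$

*With probability at least $1-ke^{-\mathsf L/(2k)}$, Step 2 gives, for every $j$,*

$$\hat\lambda_j>0,\qquad\|\hat\lambda_j\hat v_j-\lambda_jv_j\|\le2\xi,\qquad\hat\lambda_j\hat v_j=\widehat{\mathcal T}(I,v_j,v_j)+O(k\xi^2).\tag{3}$$

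Theorem 5.1 of [2] tolerates more noise and needs no gap. A gap is available in our application, and the last part of (3) yields the following bound for the whole procedure.

**Theorem 2.** *Let $M_p=\sum_{i=1}^k\pi_i\mu_i^{\otimes p}$ for $p=2,3$, where $\pi$ is a probability vector, $\|\mu_i\|\le1$ and $\sigma_k(M_2)\ge1/\kappa$. Suppose the numbers $\lambda_i:=\pi_i^{-1/2}$ decrease with gaps at least $\delta$, and*

$$\max_{p=2,3}\|\widehat M_p-M_p\|\le\tau\ll\min\big(\delta\kappa^{-3/2},\,k^{-3/2}\kappa^{-2}\big).\tag{4}$$

*Assume (2) with $\xi:=10\kappa^{3/2}\tau$. With probability at least $1-ke^{-\mathsf L/(2k)}$, Decompose returns $\hat\lambda_1>\dots>\hat\lambda_k$ and $\hat\mu_j=\mu_j+O(\kappa\tau)$ for every $j$.*

Both theorems are proved in Appendix A.

## 3 Learning from Non-sequence Data

### 3.1 Generative Process and Moments

Let $P$ be an invertible, ergodic, column-stochastic $k\times k$ matrix whose stationary distribution $\pi$ has distinct entries. Let $U\in\mathbb R^{m\times k}$ have rank $k$, and fix $r\in(0,1]$ and $\alpha_0>0$. We observe $N$ independent sets of $n\ge3$ points. Each set has its own initial distribution $\pi^{(0)}\sim\mathsf{Dirichlet}(\alpha_0\pi)$. Given $\pi^{(0)}$, its points are generated independently:

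- Start the chain from $\pi^{(0)}$ and run it for $t_i\sim\mathsf{Geometric}(r)$ steps, where $t_i\ge1$. Let $h_i$ be the indicator vector of the final state.
- Observe $x_i=Uh_i+z_i$.

The noise vectors $z_i$ are i.i.d. and independent of everything else. They satisfy $\mathbb Ez_i=0$, $\mathbb Ez_iz_i^\top=\sigma^2I$, and

$$\mathbb E z_i^{\otimes3}=0,\qquad\mathbb E\|z_i\|^6<\infty.\tag{5}$$

The matrix $T:=\mathbb E[P^{t_i}]=rP(I-(1-r)P)^{-1}$ is invertible, fixes $\pi$, and satisfies $T=rP+(1-r)TP$. Hence

$$BP=UT,\qquad\text{where }B:=rU+(1-r)UT.\tag{6}$$

Put $a:=(\alpha_0+1)(\alpha_0+2)$. For points of the same set, let $V_p:=\mathbb Ex_1^{\otimes p}$, $C_2:=\mathbb Ex_1x_2^\top$ and $C_3:=\mathbb E[x_1\otimes x_2\otimes x_3]$. Define

$$\begin{aligned}
M_2&:=V_2-\sigma^2I,& M_3&:=V_3-\sigma^2\sum_dV_1\otimes_dI,\\
M_2'&:=(\alpha_0+1)C_2-\alpha_0V_1V_1^\top,& M_3'&:=\tfrac a2C_3-\tfrac{\alpha_0(\alpha_0+1)}2\sum_dV_1\otimes_dC_2+\alpha_0^2V_1^{\otimes3}.
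\end{aligned}\tag{7}$$

**Theorem 3** ([5], after [1, 4]). *We have $\sigma^2=\lambda_{\min}(V_2-V_1V_1^\top)$ and, for $p=2,3$,*

$$M_p=\sum_i\pi_iU_i^{\otimes p},\qquad M_p'=\sum_i\pi_i(UT)_i^{\otimes p}.$$

Appendix B includes a proof.

### 3.2 Algorithm and Sample Complexity

**Algorithm 1** (Huang and Schneider [5]). The inputs are the data and $k,r,\alpha_0,\mathsf L,\mathsf N$.

1. Estimate $V_1,V_2,V_3,C_2,C_3$ by averaging over the sets, and within each set over ordered tuples of distinct points.
2. Substitute these estimates and $\hat\sigma^2:=\lambda_{\min}(\widehat V_2-\widehat V_1\widehat V_1^\top)$ into (7).
3. Apply Decompose to $(\widehat M_2,\widehat M_3)$ and to $(\widehat M_2',\widehat M_3')$. Sort each output by $\hat\lambda_j$ to form the columns of $\widehat U$ and $\widehat{UT}$.
4. Return $\widehat U$ and $\widehat P:=\widehat B^\dagger\widehat{UT}$, where $\widehat B:=r\widehat U+(1-r)\widehat{UT}$. Optionally, project $\widehat P$ onto the stochastic matrices in Frobenius norm.

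The states are identifiable only up to relabeling, so we label them to make $\lambda_i:=\pi_i^{-1/2}$ decreasing. Define

$$\delta_{\min}:=\min_{i\ne j}|\lambda_i-\lambda_j|,\qquad s:=\min\big(\sigma_k(M_2),\sigma_k(M_2')\big),$$

$$R:=\max\Big(\max_i\|U_i\|,\ (\mathbb E\|z_1\|^6)^{1/6}\Big),\qquad\kappa:=R^2/s.$$

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $\eta\in(0,1)$ and $\epsilon>0$, and put $\epsilon_U:=\epsilon\,\sigma_k(B)^2/(6\sigma_1(UT))$. Suppose*

$$N\ge\frac{Ca^2}{\eta}\max\left(\frac{\kappa^3}{\delta_{\min}^2},\ k^3\kappa^4,\ \frac{k\kappa^2R^2}{\epsilon_U^2}\right).\tag{8}$$

*Let $\mathsf L\ge2k\ln(4k/\eta)$, and let $\mathsf N$ satisfy (2) with $\xi:=4000a\kappa^{3/2}/\sqrt{N\eta}$. Then, with probability at least $1-\eta$, the output of Algorithm 1 satisfies*

$$\|\widehat P-P\|_F\le\epsilon\qquad\text{and}\qquad\|\widehat U-U\|_F\le\frac{\epsilon\,\sigma_k(rU+(1-r)UT)^2}{6\sigma_1(UT)}.$$

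The proof is in Appendix C. These are the two conclusions of [5, Theorem 4], with the spectral norm strengthened to the Frobenius norm.

## 4 Comparison with the Original Statement

**Sample size.** With $\nu:=\max(\sigma^2+\max_{i,j}U_{ij}^2,1)$ and an unspecified constant $c$, the condition printed in [5] is

$$N\ge\frac{12\max(k^2,m)(m\nu)^3a^2}{\eta}\max\left(\frac{225000}{\delta_{\min}^2},\ \frac{4600}{s^2},\ \frac{42000c^2\sigma_1(UT)^2\max(\sigma_1(UT),\sigma_1(U),1)^2}{\epsilon^2\sigma_k(B)^4\min(\sigma_k(UT),\sigma_k(U),1)^4}\right).\tag{9}$$

Appendix E of [5] derives an additional factor $\pi_{\min}^{-3}$ in the third term, which is dropped in its final bound.

For Gaussian noise, $\mathbb E\|z_1\|^6=m(m+2)(m+4)\sigma^6$, so $R^6\le15(m\nu)^3$. Also $s\ge\pi_{\min}\min(\sigma_k(U),\sigma_k(UT))^2$. Up to an absolute constant, the third term of (8) is therefore at most the one derived in [5], with $\max(k^2,m)\pi_{\min}^{-3}$ improved to $k\pi_{\min}^{-2}$. The first two terms of (8) carry higher powers of $1/s$ than those of (9). They can be absorbed into $c$, which recovers the printed statement.

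**Corollary 1.** *For each $\epsilon_0>0$ there is a constant $c$, depending only on the model and $\epsilon_0$, such that Theorem 4 holds with (9) in place of (8) for all $\eta\in(0,1)$ and $\epsilon\le\epsilon_0$. If the noise is Gaussian and the final projection is performed, one model-dependent $c$ serves for all $\epsilon>0$.*

No proof can make $c$ absolute.

**Proposition 1.** *There is a family of models with $k=m=2$, $n=3$ and standard Gaussian noise on which every estimator needs $N=\Omega(\kappa^3/\delta_{\min}^2)$ sets to recover $P$, up to relabeling, within spectral error $1/5$ with probability $3/4$. On this family, (9) is insufficient for every absolute constant $c$, even with $\pi_{\min}^{-3}$ restored.*

Both proofs are in Appendix D. The discrepancy arises because Lemma 4 and Appendix E of [5] apply the power-method guarantee with the error of $\widehat M_3$, whereas it concerns the error after whitening. Proposition 1 shows that the first term of (8) is necessary. We do not claim that the second is optimal.

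**Noise.** The two conditions in (5) are used in Appendix B.2 and Lemma 7 of [5], respectively. Without the first, Algorithm 1 is inconsistent. For example, take $U=I$ and independent noise coordinates with third moment $g>0$. Then $M_3=\sum_i(\pi_i+g)e_i^{\otimes3}$, and exact moments produce the columns $(1+g/\pi_i)e_i$.

**Iteration counts.** Our conditions ask no more than those that [5] takes from [2]. Put $\ell:=\ln(\mathsf L/\log_2(k/\eta))$. In its intended range $\ell\ge1$, their condition on $\mathsf L$ forces $\sqrt\ell\ge\sqrt{\ln k}+\sqrt{\ln4}$. Hence $\mathsf L\ge16k\log_2(k/\eta)\ge2k\ln(4k/\eta)$. Their condition on $\mathsf N$ is $\mathsf N\ge c_2(\log k+\log\log(\lambda_1/\xi'))$, where $c_2$ is an unspecified absolute constant and $\xi'$ is the norm of the whitened perturbation. On the event used in our proof $\xi'\le\xi$, so this gives (2) for a suitable $c_2$.

## 5 Conclusions

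The guarantee for learning HMMs from non-sequence data follows from a scalar recursion, a cancellation between whitening and unwhitening, and elementary linear algebra. Theorem 2 does not use the Markov structure, so it applies to other moment methods with distinct mixing weights. We leave open the best form of the second term in (8) and the benefit of sets with more than three points.

## A Tensor Decomposition: Proofs of the Guarantees

### A.1 One Round of the Power Method

**Lemma 1.** *Let $\mathcal S=\sum_ib_ie_i^{\otimes3}+F$, where $\|F\|\le\zeta\ll k^{-2}$, $b_1=1$, and $0\le b_i<1-3\zeta$ for $i>1$. Suppose $2^{\mathsf N}\ge8k^2\ln(1/\zeta)$. With probability at least $1-e^{-\mathsf L/(2k)}$, one round returns $\hat\lambda>0$ and*

$$\hat\lambda\hat v=\mathcal S(I,e_1,e_1)+O(k\zeta^2).$$

*Proof.* Put $\gamma:=1/(2k)$ and $q(\theta):=\max_{i>1}|\theta_i/\theta_1|$. Call a unit vector *good* if $q(\theta)\le1-\gamma$.

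*Some start is good.* Write a start as $g/\|g\|$ with $g$ standard Gaussian. The density of $|g_i|$ is decreasing, so $\Pr(|g_i|\le(1-\gamma)x)\ge(1-\gamma)\Pr(|g_i|\le x)$. Conditioning on $g_1$ gives

$$\Pr(\text{good})\ge(1-\gamma)^{k-1}\Pr(q\le1)=(1-\gamma)^{k-1}/k\ge1/(2k).$$

So at least one start is good with the stated probability. The rest of the argument is deterministic.

*Good starts converge.* Suppose $q=q(\theta)\le1$, and set $u:=\zeta/\theta_1^2\le\zeta(1+kq^2)\le1/3$. The first coordinate of $\mathcal S(I,\theta,\theta)$ is at least $\theta_1^2-\zeta>0$. Every other coordinate has absolute value at most $q^2\theta_1^2+\zeta$. The next ratio therefore satisfies

$$q^+\le\frac{q^2+u}{1-u}\le q^2+3u\le(1+3k\zeta)q^2+3\zeta.$$

Let $y_t:=(1-\gamma^2)^{2^t}/(1+\gamma)$, so that $y_0=1-\gamma$ and $y_{t+1}=(1+\gamma)y_t^2$. From a good start, the $t$-th ratio satisfies $q_t\le y_t+6\zeta\le1$. Indeed, this holds at $t=0$, and since $\zeta\ll k^{-2}$, the induction step is

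$$q_{t+1}\le(1+3k\zeta)\Big[(1+\tfrac\gamma2)y_t^2+(1+\tfrac2\gamma)36\zeta^2\Big]+3\zeta\le(1+\gamma)y_t^2+6\zeta.$$

For $t\ge\mathsf N-1$ we have $y_t\le\exp(-\gamma^22^t)\le\zeta$. The iterate then has $\theta_1>0$ and $q\le7\zeta$, so both $1-\theta_1^2$ and $\|\theta-e_1\|^2$ are $O(k\zeta^2)$. Consequently,

$$\|\mathcal S(I,\theta,\theta)-\mathcal S(I,e_1,e_1)\|\le2(1-\theta_1^2)+2\zeta\|\theta-e_1\|=O(k\zeta^2),\tag{10}$$

$$\mathcal S(\theta,\theta,\theta)\ge\theta_1^3-(1-\theta_1^2)-\zeta\ge1-2\zeta.\tag{11}$$

*The selected vector is good.* By (11), its value is at least $1-2\zeta$. Since $\sum_i\theta_i^2=1$, it satisfies

$$1-3\zeta\le\sum_ib_i\theta_i^3\le\max_ib_i\theta_i.$$

Only $i=1$ can attain this maximum. Thus $\theta_1\ge1-3\zeta$, which makes $\theta$ good.

It follows that (10) and (11) hold for the last two iterates of the final run, which we call $\theta'$ and $\hat v$. In particular $\hat\lambda>0$. Since $\mathcal S(I,\theta',\theta')$ is parallel to $\hat v$,

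$$\hat\lambda\hat v=\hat v\hat v^\top\mathcal S(I,\hat v,\hat v)=\mathcal S(I,\theta',\theta')+O(k\zeta^2)=\mathcal S(I,e_1,e_1)+O(k\zeta^2).\qquad\square$$

### A.2 Proof of Theorem 1

Assume the first two assertions of (3) for all $i<j$. Then $|\hat\lambda_i-\lambda_i|\le2\xi$ and $\hat\lambda_i\ge1/2$. Moreover $\hat v_i=v_i+y_i/\hat\lambda_i$ for a vector $y_i$ with $\|y_i\|\le4\xi$. Expanding the cube gives

$$\hat\lambda_i\hat v_i^{\otimes3}-\lambda_iv_i^{\otimes3}=(\hat\lambda_i-\lambda_i)v_i^{\otimes3}+\sum_dy_i\otimes_dv_iv_i^\top+O(\xi^2).$$

Sum over $i<j$ and apply (1). The tensor $\mathcal S$ used in round $j$ satisfies

$$\Big\|\mathcal S-\sum_{i\ge j}\lambda_iv_i^{\otimes3}\Big\|\le\xi+2\xi+12\xi+O(k\xi^2)\le16\xi.$$

Apply Lemma 1 to $\mathcal S/\lambda_j$ in the basis $(v_i)$, with $v_j$ first and $\zeta=16\xi/\lambda_j$. Its gap condition holds because $48\xi<\delta$. Except with conditional probability $e^{-\mathsf L/(2k)}$, we get $\hat\lambda_j>0$ and $\hat\lambda_j\hat v_j=\mathcal S(I,v_j,v_j)+O(k\xi^2)$. By orthogonality,

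$$\widehat{\mathcal T}(I,v_j,v_j)-\mathcal S(I,v_j,v_j)=\sum_{i<j}\langle y_i,v_j\rangle^2\,\hat v_i/\hat\lambda_i=O(k\xi^2).$$

This proves the third assertion of (3), with a constant independent of $j$. It implies $\|\hat\lambda_j\hat v_j-\lambda_jv_j\|\le\xi+O(k\xi^2)\le2\xi$, which closes the induction. A union bound over the rounds finishes the proof. $\square$

### A.3 Proof of Theorem 2

Let $A$ have columns $\sqrt{\pi_i}\,\mu_i$, so that $M_2=AA^\top$ and $M_3=\sum_i\lambda_iA_i^{\otimes3}$. Since $\pi_i\ge\|A_i\|^2\ge1/\kappa$, we have $\lambda_1\le\sqrt\kappa$ and $\kappa\ge k$. Hence (4) gives

$$\kappa\tau\ll1,\qquad\xi\ll\min(\delta,k^{-2}),\qquad k\xi^2\le\kappa\tau.$$

By Weyl's inequality, the top $k$ eigenvalues of $\widehat M_2$ lie in $[1/(2\kappa),2]$ and the others lie in $[-\tau,\tau]$. With $\Pi:=QQ^\top$, this yields

$$\|\widehat W\|^2\le2\kappa,\qquad\|QD^{1/2}\|^2\le2,\qquad\|(I-\Pi)M_2\|\le2\tau.\tag{12}$$

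*Whitening.* The square matrix $G:=\widehat W^\top A$ satisfies

$$\|GG^\top-I\|=\|\widehat W^\top(M_2-\widehat M_2)\widehat W\|\le2\kappa\tau.$$

Replacing its singular values by ones gives an orthogonal matrix $V=[v_1\cdots v_k]$ with $\|G-V\|\le2\kappa\tau$. Now $M_3(\widehat W,\widehat W,\widehat W)=\sum_i\lambda_iG_i^{\otimes3}$, and $\|\sum_i\lambda_ie_i^{\otimes3}\|\le\sqrt\kappa$ by (1). By trilinearity,

$$\Big\|\widehat{\mathcal T}-\sum_i\lambda_iv_i^{\otimes3}\Big\|\le(2\kappa)^{3/2}\tau+\sqrt\kappa\,\big((1+2\kappa\tau)^3-1\big)\le\xi.$$

So Theorem 1 applies. It gives $|\hat\lambda_j-\lambda_j|\le2\xi<\delta/2$, which proves the claim about the order.

*Unwhitening.* Put $w:=\widehat Wv_j$, so that $\widehat{\mathcal T}(I,v_j,v_j)=\widehat W^\top\widehat M_3(I,w,w)$. Multiply the expansion in (3) by $QD^{1/2}$. Since $QD^{1/2}\widehat W^\top=\Pi$ and $\|w\|^2\le2\kappa$, we obtain

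$$\hat\mu_j=\Pi\widehat M_3(I,w,w)+O(k\xi^2)=\Pi M_3(I,w,w)+O(\kappa\tau).$$

Next, $A^\top w=G^\top v_j=e_j+O(\kappa\tau)$ and $\|\mu_i\|\le1$, so

$$M_3(I,w,w)=\sum_i(A^\top w)_i^2\,\mu_i=\mu_j+O(\kappa\tau).$$

Finally, $\|(I-\Pi)\mu_j\|=\|(I-\Pi)M_2M_2^\dagger\mu_j\|\le2\kappa\tau$ by (12). Hence $\hat\mu_j=\mu_j+O(\kappa\tau)$. $\square$

## B Low-order Moments

### B.1 Proof of Theorem 3

We have $\mathbb Eh_1=T\pi=\pi$, so $V_1=U\pi$. Expanding $(Uh_1+z_1)^{\otimes p}$ and using the first three moments of $z_1$ gives the formulas for $M_2$ and $M_3$. Also,

$$V_2-V_1V_1^\top-\sigma^2I=U(\mathrm{diag}(\pi)-\pi\pi^\top)U^\top.$$

This matrix is positive semidefinite of rank at most $k-1<m$, which identifies $\sigma^2$.

Given $\pi^{(0)}$, the points are independent with mean $UT\pi^{(0)}$. Thus $C_p=\mathbb E(UT\pi^{(0)})^{\otimes p}$ and $V_1=UT\pi$. The Dirichlet moments are

$$(\alpha_0+1)\,\mathbb E(\pi^{(0)})^{\otimes2}=\mathrm{diag}(\pi)+\alpha_0\pi\pi^\top,$$

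$$a\,\mathbb E(\pi^{(0)})^{\otimes3}=2\sum_i\pi_ie_i^{\otimes3}+\alpha_0\sum_d\pi\otimes_d\mathrm{diag}(\pi)+\alpha_0^2\pi^{\otimes3}.$$

Apply $UT$ in every slot and substitute into (7). All terms cancel except $\sum_i\pi_i(UT)_i^{\otimes p}$. $\square$

### B.2 Concentration

**Lemma 2.** *Suppose $R=1$ and $\rho:=\sqrt{640/(N\eta)}\le1$. With probability at least $1-\eta/2$, the errors of $\widehat M_2,\widehat M_2'$ have norm at most $3a\rho$, and those of $\widehat M_3,\widehat M_3'$ have norm at most $14a\rho$.*

*Proof.* We have $\mathbb E\|x_1\|^6\le2^6$. By the inequalities of Hölder and Jensen, each of the five raw estimates is an average of $N$ i.i.d. terms with expected squared Frobenius norm at most $64$. The sum of the five squared Frobenius errors thus has mean at most $320/N$. By Markov's inequality, all five errors are at most $\rho$ with probability at least $1-\eta/2$.

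On this event, use $\|V_1\|,\|C_2\|,\sigma^2\le1$. Weyl's inequality gives $|\hat\sigma^2-\sigma^2|\le4\rho$. By (7), the errors of $\widehat M_2,\widehat M_2',\widehat M_3,\widehat M_3'$ are at most $5\rho$, $(4\alpha_0+1)\rho$, $28\rho$ and $12a\rho$, respectively. Since $a\ge2+3\alpha_0$, the claim follows. $\square$

## C Proof of Theorem 4

Dividing the data by $R$ divides $U$, $\widehat U$ and $\epsilon_U$ by $R$, and leaves $\kappa$, $\widehat P$ and (8) unchanged. So assume $R=1$. The columns of $U$ then have norm at most one. So do those of $UT$, which are convex combinations of them.

By Lemma 2, with probability at least $1-\eta/2$ all four moment errors are at most $\tau:=400a/\sqrt{N\eta}$. For large $C$, the first two terms of (8) give (4). Condition on the data and apply Theorem 2 to both pairs of moments in Theorem 3. The additional failure probability is at most $2ke^{-\mathsf L/(2k)}\le\eta/2$. Both outputs are sorted in the true order, and

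$$\Delta:=\max\big(\|\widehat U-U\|_F,\ \|\widehat{UT}-UT\|_F\big)=O(\sqrt k\,\kappa\tau).$$

The third term of (8) gives $\Delta\le\epsilon_U$, which is the claim for $U$.

For $P$, note that $\|P\|\le\sqrt k$, so (6) gives

$$\sigma_k(B)\ge\sigma_k(UT)/\sqrt k\ge(k\kappa)^{-1/2}.$$

By (4), $\|\widehat B-B\|_F\le\Delta\ll(k\kappa)^{-1}$. Weyl's inequality then gives $\sigma_k(\widehat B)\ge\sigma_k(B)/2$. In particular $\widehat B^\dagger\widehat B=I$, and (6) yields the usual least-squares identity

$$\widehat P-P=\widehat B^\dagger\big[(\widehat{UT}-UT)-(\widehat B-B)P\big].$$

Since $P\pi=\pi$ and $P=B^\dagger UT$, we have $1\le\|P\|\le\sigma_1(UT)/\sigma_k(B)$. Therefore

$$\|\widehat P-P\|_F\le\frac{2(1+\|P\|)}{\sigma_k(B)}\,\Delta\le\frac{4\sigma_1(UT)}{\sigma_k(B)^2}\,\epsilon_U\le\epsilon.$$

The optional projection is onto a closed convex set containing $P$, so it cannot increase this error. $\square$

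## D Proofs for Section 4

### D.1 Proof of Corollary 1

For a fixed model and $\epsilon\le\epsilon_0$, the right side of (8) is at most $K/(\eta\epsilon^2)$, and that of (9) is at least $c^2K'/(\eta\epsilon^2)$. Here $K,K'>0$ depend only on the model and $\epsilon_0$. Taking $c^2=K/K'$ proves the first claim.

For the second claim, it suffices to show that under (9) both errors are bounded by a model constant with probability at least $1-\eta$, whatever $c,\mathsf L,\mathsf N$ are. The conclusions are then automatic for $\epsilon$ above some model-dependent $\epsilon_0$.

The projected $\widehat P$ is bounded. For Gaussian noise $R^4\le4(m\nu)^3$, so the second term of (9) gives $N\eta\ge55200a^2\kappa^2$. Rescale so that $R=1$. On the event of Lemma 2, both matrix errors are at most $1/(2\kappa)$, so both whitenings exist and satisfy the first two bounds in (12). On the same event $\widehat M_3$ is bounded, and hence so is $\widehat{\mathcal T}$. Each deflation lowers $\|\mathcal S\|_F^2$ by $\hat\lambda_j^2$, so $|\hat\lambda_j|\le\|\widehat{\mathcal T}\|_F$. Thus $\widehat U$ is bounded. $\square$

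### D.2 Proof of Proposition 1

We use Le Cam's two-point method. Take $r=\alpha_0=1$, $0<b\le1$ and $0<d\le1/30$, and set

$$U=bI,\qquad\pi=(\tfrac12+d,\ \tfrac12-d)^\top,\qquad P_\pm=\pi\mathbf 1^\top\pm\tfrac12(I-\pi\mathbf 1^\top).$$

Both $P_\pm$ are invertible stochastic matrices with positive entries and stationary distribution $\pi$. Every entry of $P_-$ is at least $1/5$. In both models $\kappa=\Theta(b^{-2})$ and $\delta_{\min}=\Theta(d)$.

The traces of $P_+$ and $P_-$ are $3/2$ and $1/2$ under either labeling. An estimate with spectral error at most $1/5$ determines the trace to within $2/5$, and so distinguishes the models. Success with probability $3/4$ in both models thus requires total variation distance at least $1/2$ between the two laws of the data.

Let $\phi_i$ be the density of $\mathcal N(U_i,I)$, and put $Z:=\pi^{(0)}_1-\pi_1$. One set of three points has density

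$$f_\pm=\mathbb E\big(\pi_1\phi_1+\pi_2\phi_2\pm\tfrac Z2(\phi_1-\phi_2)\big)^{\otimes3}.$$

Here $\mathbb EZ=0$ and $\mathbb EZ^3=\pi_1\pi_2(\pi_2-\pi_1)/3=O(d)$. Hence $f_+-f_-=\tfrac14\mathbb E[Z^3]\,(\phi_1-\phi_2)^{\otimes3}$. Since $f_-\ge(\phi_2/5)^{\otimes3}$,

$$\mathrm{KL}(f_+\|f_-)\le\int\frac{(f_+-f_-)^2}{f_-}\le O(d^2)\left(\int\frac{(\phi_1-\phi_2)^2}{\phi_2}\right)^3=O(d^2)\,(e^{2b^2}-1)^3=O(d^2b^6).$$

Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, applied to $N$ independent sets now forces

$$N=\Omega(d^{-2}b^{-6})=\Omega(\kappa^3/\delta_{\min}^2).$$

At $\epsilon=1/5$ and $\eta=1/4$, the right side of (9) is $O(d^{-2}+b^{-4}+c^2b^{-6})$, with or without the factor $\pi_{\min}^{-3}$. Take $d=b^3$ and let $b\to0$. For fixed $c$, condition (9) asks for $O(b^{-6})$ sets, whereas $\Omega(b^{-12})$ are necessary. $\square$
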